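# Singular Points and Local Minima of Strided Linear Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear convolutional networks with all strides larger than one, the non-zero singular points of the function space are known not to be critical for generic data. We show that they nevertheless produce non-global local minima, even when the inputs are whitened and the labels come, without noise, from a teacher of the same architecture. Such minima occur for an open set of teachers exactly when the projectivized function space is singular. For fixed depth and strides, filter sizes proportional to $n$, and a Gaussian teacher, we prove that with high probability their number is $\exp(n^{1-o(1)})$. A stretched exponential lower bound holds simultaneously for all well-conditioned inputs.

## 1 Introduction

*Linear networks* compose linear layers without an activation in between. They are the simplest models in which depth makes training non-convex. For dense layers this non-convexity is mild, since all local minima of the squared error loss are global [BH89, Kaw16, TKB20].

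*Linear convolutional networks (LCNs)* behave differently. With stride one, non-global minima can arise from the boundary of the function space and from degenerate points of the parameterization [KMMT22]. Kohn, Montúfar, Shahverdi and Trager [KMST24] showed that both mechanisms disappear when all strides exceed one: for generic data, each non-zero critical point is a regular parameter and maps to a smooth interior point. Later work counted the complex critical points [Sha24], studied the gradient flow [AKR25, DRT26], and found that polynomial convolutional networks are not biased toward their subnetworks either [RAS26]. These results do not say how many critical points are real local minima. With nonlinear activations, non-global minima are known in teacher–student models [BG17, DLT+18, SS18], and exponentially many are known for specially constructed data [AHW96].

In this paper we ask whether the singular points of a strided LCN, which are never critical themselves, still shape the loss. We consider the setting most favorable to training, with noiseless labels from a teacher of the same architecture. We first characterize the architectures that have non-global minima (Theorem 2.2). Our main result is that a *typical* teacher with long filters has nearly as many of them as the degree of the loss permits (Theorem 2.4). We also prove a weaker bound for arbitrary well-conditioned inputs (Theorem 2.5). We know of no earlier lower bound for typical teachers that grows with the size of a strided LCN.

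The mechanism is geometric. A long random filter is close to having many additional sparse factors. The teacher therefore lies near a singular point at which many branches of the function space meet, and each branch is a candidate to carry a local minimum. The difficulty is that the loss at these candidates is far larger than the barriers between them, so the topology of sublevel sets detects only a small fraction. We instead minimize a penalized loss and show that its residual cannot concentrate at the frequencies that distinguish the branches.

Some of our tools are classical. Eliminating the first layer is the standard reduction for approximate common divisors [KL98]. Lemma 4.1 is a version of Ingham's construction [Ing34], and Lemma 7.1 is a weak form of Hall's lemma [Hal37]. The induction from large to small scales is modeled on regularity theory in homogenization [AL87].

Section 2 states the results, and Section 3 proves the characterization. Section 4 passes to the frequency domain, and Section 5 treats random teachers. In Section 6 we move hyperroots between layers, in Section 7 we estimate the residual, and in Section 8 we count the minima.

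## 2 Main results

An LCN architecture has $L\ge2$ layers with filter sizes $k_1,\dots,k_L\ge 2$ and strides $s_1,\dots,s_{L-1}$. Throughout, it is *reduced*, meaning that all these strides are at least two. Put $S_l=s_1\cdots s_{l-1}$, and identify a filter $w_l\in\mathbb R^{k_l}$ with a polynomial $P_l$ of degree at most $k_l-1$. By [KMST24, Proposition 2.2], the end-to-end filter $\mu(\theta)\in\mathbb R^k$ of $\theta=(w_1,\dots,w_L)$ is the coefficient vector of
$$P_1(y)\,P_2(y^{S_2})\cdots P_L(y^{S_L}).$$
The image of $\mu$ is the *function space* $\mathcal M_{\mathbf k,\mathbf s}$. A root $\zeta$ of $P_l$ contributes the factor $y^{S_l}-\zeta$, called an *$S_l$-hyperroot*.

Let $X$ be the matrix of training inputs, and let the labels be the outputs of a *teacher* $\theta^*$ with $w^*=\mu(\theta^*)\ne0$. The squared error loss is then
$$\mathcal L(\theta)=Q_X(\mu(\theta)-w^*)$$
for a quadratic form $Q_X$, which we assume to be positive definite. The inputs are *whitened* if $XX^\top$ is a multiple of the identity. In that case $Q_X$ is a multiple of the squared Euclidean norm.

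To remove the rescaling symmetry, we consider $\mathcal L$ on the manifold $\Theta$ of tuples in which $w_2,\dots,w_L$ are unit vectors, modulo simultaneous sign changes of $w_1$ and another filter. The loss is constant on each connected component of its critical set.

**Definition 2.1.** A *local minimum* is a connected component of the critical set of $\mathcal L$ in $\Theta$ that consists of local minimizers. It is *non-global* if its loss is positive. Its *relative loss* is $\mathcal L/Q_X(w^*)$.

By [KMST24, Theorem 2.9], the projectivized function space is smooth if and only if receptive fields do not overlap, that is,
$$S_l>\sum_{i<l}(k_i-1)S_i\quad\text{for all } l. \tag{1}$$
The same condition decides whether non-global minima exist.

**Theorem 2.2.**

a) *If (1) holds and the inputs are whitened, no teacher has a non-global local minimum.*

b) *If (1) fails, then for every $X$ there is a non-empty open set of teachers that have one.*

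**Example 2.3.** Let $\mathbf k=(3,2)$ and $s_1=2$, and let $w^*=(0,\eta,1,0,0)$. For $\eta=0$ this is the singular point $y^2$, whose hyperroot can be placed in either layer. Setting $P_2(y^2)=y^2-t$ and minimizing the Euclidean loss over $P_1$ leaves
$$\frac{t^2}{1+t^2+t^4}+\frac{\eta^2}{1+t^2}.$$
The teacher is at $t=\infty$. For $0<|\eta|<1$, there is a non-global local minimum at $t=0$.

We now turn to typical teachers. Fix $L$, the strides, and $c_0\in(0,1]$. Let $c_0n\le k_l\le n$ for all $l$, and let the entries of $\theta^*$ be independent standard Gaussians. *With high probability* means with probability tending to one as $n\to\infty$.

**Theorem 2.4.** *Let $0<\delta<1$ and let the inputs be whitened. With high probability, $\mathcal L$ has at least $\exp(n^{1-\delta})$ non-global local minima of relative loss at most $n^{-\delta}$. For every teacher and all inputs, it has at most $(4L)^{Ln}$ local minima.*

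Thus the number of non-global minima is $\exp(n^{1-o(1)})$. No well-conditioned choice of inputs removes them, even if it is made with knowledge of the teacher.

**Theorem 2.5.** *Let $K\ge1$ and $0<\gamma<1/(S_L+1)$. With high probability, for all $X$ such that $Q_X$ has condition number at most $K$, the loss has at least $\exp(n^\gamma)$ non-global local minima.*

**Remark 2.6.** Each local minimum is compact and has a neighborhood on the rest of which the loss is strictly larger. The lower bounds therefore survive sufficiently small perturbations of the inputs and labels. For a generic perturbation with at least $k$ samples, all these minima are smooth interior points of the function space, by [KMST24, Theorem 2.12].

We do not determine whether the count in Theorem 2.4 is $e^{\Theta(n)}$, nor how often gradient descent reaches these minima.

## 3 Singular points

**Lemma 3.1.** *Every connected component of a sublevel set $\{\mathcal L<\lambda\}$ contains a local minimum. For teachers outside a proper algebraic subset, $\mathcal L$ has exactly one zero in $\Theta$.*

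*Proof.* A product of non-zero polynomials is non-zero, so compactness gives $|\mu(\theta)|\ge c|w_1|$ on $\Theta$. Hence $\mathcal L$ is proper and attains its minimum over the given component. The component of the critical set through a minimizer consists of minimizers. The second claim holds because the projectivized parameterization is birational onto its image [KMST24, Corollary 5.4]. ∎

*Proof of Theorem 2.2.* Under (1), the sums $\sum_l j_lS_l$ with $0\le j_l<k_l$ are distinct. Thus $\mu(\theta)$ is isometrically the tensor product of the filters. Minimizing over $w_1$ leaves a positive multiple of $1-\prod_{l\ge2}\langle w_l,w_l^*\rangle^2$, a function of unit vectors. Wherever it is positive, it can be decreased by an arbitrarily small change. This proves a).

If (1) fails at $l$, then $S_l=\sum_{i<l}j_iS_i$ for some integers $0\le j_i<k_i$ [KMST24, Lemma 5.8]. So $y^{S_l}$ has two distinct factorizations $\theta_1,\theta_2\in\Theta$ into monomials. Its fiber in $\Theta$ is finite. Choose disjoint compact neighborhoods $U_1,U_2$ of $\theta_1,\theta_2$ whose boundaries avoid that fiber.

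For every teacher near $\theta_1$, we have $\mathcal L(\theta_i)<\min_{\partial U_i}\mathcal L$ for $i=1,2$. By Lemma 3.1, both neighborhoods contain a local minimum, and for a generic teacher at most one of the two is global. ∎

## 4 The loss in the frequency domain

From now on we are in the random setting, and $n$ is large. Write $s=s_1$, $\nu_l=S_l/s$ for $l\ge2$, $\nu=\nu_L$, and $S=S_L=s\nu$. Set
$$P_1(y)=\sum_{a=0}^{s-1}y^aA_a(y^s),\qquad B_l(z)=P_l(z^{\nu_l}),\qquad B=B_2\cdots B_L .$$
Note that $B_2=P_2$. Sorting coefficients by their index modulo $s$ identifies $\mu(\theta)$ with $(A_0B,\dots,A_{s-1}B)$. Component $a$ has degree at most $N_a=\lfloor (k-1-a)/s\rfloor$. We put $N=N_0$, so that $N\asymp n$ and $N_a\in\{N-1,N\}$.

We mark the teacher's factors by stars and rescale its entries to have variance $1/N$. Its end-to-end filter is $u=(A_a^*B^*)_a$.

Let $\ell=\log N$. The constants $c,C>0$ depend only on fixed parameters, and $g\lessapprox h$ means $g\le \ell^Ch$. For a polynomial $p$ of degree at most $N$, or a tuple of them, define
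$$p[\xi]=p(e^{\mathrm i\xi/N}),\qquad \|p\|^2=\int_0^{2\pi N}|p[t]|^2dt,\qquad \omega(\xi)=\max(1,e^{-\operatorname{Im}\xi}).$$
This norm is a multiple of the Euclidean norm of the coefficients. Primes on $p[\xi]$ denote derivatives in $\xi$, and $d(\cdot,\cdot)$ is the distance in $\mathbb R/2\pi N\mathbb Z$. The absolute values of the coefficients of $p$ sum to at most $\|p\|$, so
$$|p[\xi]|\le\|p\|\,\omega(\xi). \tag{2}$$
We measure the size of $p$ near $x\in\mathbb R$ by
$$m_x(p)^2=\sup_{|\xi-x|\le2}|p[\xi]|^2+\int_0^{2\pi N}\frac{|p[t]|^2}{1+d(t,x)}\,dt .$$
The sub-mean value inequality and Parseval's identity on horizontal lines give
$$\sum_x m_x(p)^2\lessapprox\|p\|^2 \tag{3}$$
whenever the points $x$ are at mutual distance at least one.

We now eliminate the first layer. Polynomials carry a formal degree, so they may have roots at infinity. For a real $B\neq0$ of formal degree $b<N$, let
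$$V(B)=\prod_a B\cdot\mathbb C[z]_{\le N_a-b}.$$
Let $v_B$ be the orthogonal projection of $u$ onto $V(B)$, which is real. Define the *residual* $E_B=u-v_B$ and put $f(B)=\|E_B\|^2$. The function $f$ is continuous. For whitened inputs it is, up to a constant factor, the loss minimized over the first layer. If $\tilde B$ divides $B$, then $V(B)\subseteq V(\tilde B)$, and
$$\|E_B-E_{\tilde B}\|^2=f(B)-f(\tilde B). \tag{4}$$

We will need to select ranges of coefficients by operators that are local in $\xi$.

**Lemma 4.1.** *For $0<\tau<1/8$, there is a polynomial $\Phi$ of degree at most $\tau N$, with non-negative coefficients summing to one, such that for $|\operatorname{Re}\xi|\le\pi N$,*
$$|\Phi[\xi]|\le3\,\omega(\xi)^\tau\exp(-\tau|\operatorname{Re}\xi|/\ell^2).$$

*Proof.* Let $D_h(z)=h^{-1}\sum_{m=0}^{h-1}z^m$. Summing the geometric series gives
$$|D_h[\xi]|\le\omega(\xi)^{(h-1)/N}\min\Big(1,\frac{2\pi N}{h|\operatorname{Re}\xi|}\Big).$$
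Let $\Phi$ be the product of $D_{\lceil20N/\rho\rceil}^{\lfloor2\tau\rho/\ell^2\rfloor}$ over all powers of two $\rho\in[1,\pi N]$. Its degree is $O(\tau N/\ell)$. The factor with $|\operatorname{Re}\xi|/2<\rho\le|\operatorname{Re}\xi|$ supplies the decay. For $|\operatorname{Re}\xi|<1$ no decay is needed. ∎

**Definition 4.2.** Let $[\alpha_1,\alpha_2]$ be one of the intervals $[\tau,3\tau]$, $[\tau,1-2\tau]$, $[1-4\tau,1-2\tau]$, and write
$$\Psi=\Phi\cdot\sum_{\alpha_1N\le m\le\alpha_2N}z^m=\sum_m\chi_mz^m.$$
The operator $T:\sum p_mz^m\mapsto\sum\chi_mp_mz^m$ is called the *low*, *middle* or *high $\tau$-cutoff*, respectively.

We have $0\le\chi_m\le1$, so $T$ is a self-adjoint contraction. Moreover, $\chi_m=1$ for $m/N\in[\alpha_1+\tau,\alpha_2]$, and $\chi_m=0$ for $m/N\notin[\alpha_1,\alpha_2+\tau]$. The formula
$$Tp[\xi]=\frac1{2\pi N}\int_0^{2\pi N}\Psi[\xi-t]\,p[t]\,dt \tag{5}$$
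extends $T$ to all square-integrable functions. For $|t|\le\pi N$, Lemma 4.1 yields
$$|\Psi[t+\mathrm i\eta]|\le CN e^{-\tau|t|/\ell^2}\cdot\begin{cases}e^{-\alpha_1\eta},&\eta\ge0,\\ e^{(\alpha_2+\tau)|\eta|},&\eta\le0.\end{cases} \tag{6}$$
In particular, for $|\operatorname{Re}\xi|\le\pi N$,
$$|\Psi[\xi]|\le CN\,\omega(\xi)\,e^{-\tau|\xi|/\ell^2}. \tag{7}$$

## 5 Random teachers

Fix $0<\beta<1/(2S)$ and an integer $q>(L+1)/\beta$. Put
$$\epsilon=N^{-\beta},\qquad\kappa=\ell^{-2}.$$
By Bernstein's inequality and a union bound over a grid of spacing $1/2$, with high probability
$$|A_a^*[t]|\le\ell\quad\text{and}\quad|B_l^*[t]|\le\ell\qquad\text{for all real }t. \tag{8}$$
The derivatives of these functions are then bounded by $\ell\,\omega(\xi)$.

We look for frequencies where all $A_a^*$ almost vanish, so that the first layer almost has an $s$-hyperroot. We also prescribe some nearby roots of $B^*$, which will later control the residual there.

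Let $\mathcal E$ be the $2q$-dimensional space of functions $G_1(\xi)+e^{\mathrm i\xi}G_2(\xi)$, where $G_1,G_2$ are polynomials of degree less than $q$. No non-zero element of $\mathcal E$ vanishes on an interval. We can therefore fix disjoint sets $Z_0,Z_1\subset(0,1/2)$ of $2q$ points each, such that evaluation on either set is injective on $\mathcal E$.

**Definition 5.1.** Write $\approx$ for equality up to an error of at most $\kappa^2$. A real number $x$ is a *cell* if the following hold.

1. At $x$, we have $|A_a^*|\le\epsilon$ for all $a$, $(A_0^*)'\approx1$, and $B_l^*\approx1$ for all $l\ge2$.
2. For $a\in\{0,1\}$ and $\zeta\in Z_a$, at $x+\zeta$ we have $A_a^*\approx0$, $A_{1-a}^*\approx1$, $B_2^*\approx0$, $(B_2^*)'\approx1$, and $B_l^*\approx1$ for all $l\ge3$.

An *orbit* is a set $x+(2\pi N/\nu)\{0,\dots,\nu-1\}$ with base point $x\in\ell\mathbb Z\cap[N/\nu,2N/\nu]$. It is *good* if all its points are cells.

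At a cell we have $|u[x]|\le C\epsilon$. By (8) and Taylor's formula, for $|\xi|\le2\kappa$ and $\zeta\in Z_a$,
$$u_0[x+\xi]=\xi+o(\kappa),\quad u_a[x+\zeta+\xi]=o(\kappa),\quad u_{1-a}[x+\zeta+\xi]=\xi+o(\kappa). \tag{9}$$

**Lemma 5.2.** *With high probability, there are at least $\ell^{-C}N^{1-2S\beta}$ good orbits.*

*Proof.* For an orbit, collect the values and derivatives in Definition 5.1 into a Gaussian vector of fixed dimension. The periodicity of $B_l^*$ repeats some entries, with identical conditions, and we list those only once.

Distinct factors of the teacher are independent. For a polynomial $P$ of degree $D\asymp N$ with independent $\mathcal N(0,1/N)$ coefficients, we have
$$\mathbb E\,P[t]\overline{P[t']}=\frac1N\sum_{m=0}^{D}e^{\mathrm im(t-t')/N},\qquad \overline{P[t']}=P[-t'].$$
This covariance and its derivatives of fixed order are $O(1/d(t,t'))$, by partial summation. Every point of an orbit is at distance at least $N/\nu$ from $(\pi N/\nu)\mathbb Z$. It follows that the covariances taken without conjugation tend to zero. So do the covariances between entries belonging to different points, in the same orbit or in different orbits.

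For the entries belonging to one point, the covariance matrix is a Riemann sum for a Gram matrix on an interval of length $\asymp1$. The functions in this Gram matrix are non-zero multiples of distinct functions $t^je^{\mathrm i\zeta t}$ with $j\in\{0,1\}$, so they are linearly independent.

The density of the Gaussian vector is therefore bounded below on bounded sets. On such sets, the joint density for two orbits is $1+o(1)$ times the product of their densities, uniformly. Goodness restricts $s\nu=S$ complex entries to discs of radius $\epsilon$ and the others to discs of radius $\kappa^2$. It thus has probability at least $\ell^{-C}\epsilon^{2S}$. There are $\asymp N/\ell$ orbits, and Chebyshev's inequality gives the claim. ∎

We also need the first and last coefficients of $u_0$ to carry energy near every cell. For $0\le j\le j_*:=q-L-1$, define
$$r_j=N^{1-j/q},\qquad\tau_j=\ell^{12j}N^{-1/q},\qquad I_j(x)=[x-r_j/2,\,x+r_j/2].$$
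Then $\tau_j^Lr_{j+1}\ge N^{1/q}$ for $j<j_*$.

**Lemma 5.3.** *With high probability, $\|u\|^2\ge cN$, and*
$$\int_{I_{j+1}(x)}|Tu_0[t]|^2dt\ge c\,\tau_j^Lr_{j+1}$$
*for all points $x$ of all orbits, all $j<j_*$, and both the low and the high $\tau_j$-cutoff $T$.*

*Proof.* The coefficients of $u_0=A_0^*B_2^*\cdots B_L^*$ are uncorrelated. The variance of the $m$-th one is $N^{-L}$ times the number of admissible representations $m=i_1+\sum_{l\ge2}\nu_li_l$. This number is at least $c(\tau_jN)^{L-1}$ when $m/N$ or $1-m/N$ lies in $[2\tau_j,3\tau_j]$. Hence the integral has expectation at least $c\tau_j^Lr_{j+1}$.

Reveal the $L$ factors one at a time. Let $\phi_l^2$ be the conditional expectation of the integral given the first $l$ factors. Then $\phi_l$ is a seminorm in the standard Gaussian vector defining the $l$-th factor. If the earlier factors satisfy (8), its Lipschitz constant is $O(\ell^{L-1})$, because $T$ is a contraction and the later factors have bounded pointwise variance.

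Gaussian concentration now gives $|\phi_l-\phi_{l-1}|\le C\ell^L$, except with probability $O(e^{-c\ell^2})$. Since $\phi_0\ge cN^{1/(2q)}$, a union bound proves the inequality. The same argument without $T$, over a full period, bounds $\|u_0\|$ from below. ∎

The rest of the paper is deterministic. We fix a teacher that satisfies (8) and the conclusions of Lemmas 5.2 and 5.3, and that is generic in the sense of Lemma 3.1.

## 6 Exchanging hyperroots

Fix $J$ good orbits, where $J$ is even, $J\to\infty$, and $J\le N^{1-2S\beta-c}$. From now on, *cell* means a point of one of these orbits.

A cell $x$ has a *central disc* $|\xi-x|\le\kappa$, and *side discs* $|\xi-x-\zeta|\le\kappa$ for $\zeta\in Z_0\cup Z_1$. Complex conjugation of roots corresponds to the reflection $\xi\mapsto-\bar\xi$. All these discs and their reflections are pairwise disjoint modulo $2\pi N$. The polynomial $B^*$ has no root in a central disc. By Rouché's theorem, $B_2^*$ has exactly one root in each side disc.

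We first show that adding a root at a cell is cheap.

**Lemma 6.1.** *Let $B$ be real, of formal degree at most that of $B^*$. Let $Y$ be a set of cells such that, for each $x\in Y$, we have $m_x(E_B)\lessapprox\epsilon$ and $B$ has no root in the open central disc of $x$. Then*
$$f\Big(B\prod_{x\in\pm Y}(z-e^{\mathrm ix/N})\Big)-f(B)\lessapprox\epsilon^2|Y|.$$

*Proof.* Write $v=v_B$ and $E=E_B$. For $x\in Y$, we have $|v[x]|\lessapprox\epsilon$. By (9), $v_0[x+\xi]=\xi+o(\kappa)$ for $|\xi|\le2\kappa$. Thus $v_0$ has derivative $1+o(1)$ on the central disc and has one root $\xi_x$ in its interior. This is not a root of $B$.

Let $\Lambda_x$ be the multiple of $v_0(z)/(z-e^{\mathrm i\xi_x/N})$ with $\Lambda_x[x]=1$. Obtain $\Lambda_{-x}$ by conjugating its coefficients. Placed in any component, these polynomials belong to $V(B)$. For $x\in\pm Y$ and real $t$,
$$|\Lambda_x[t]|\le C\frac{|v_0[t]|}{d(t,x)}\quad\text{if }d(t,x)\ge1,\qquad|\Lambda_x[t]|\lessapprox1\quad\text{otherwise}.$$
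The second bound follows from the maximum principle on $|\xi-x|\le2$.

The matrix $(\Lambda_x[x'])_{x,x'\in\pm Y}$ therefore has unit diagonal, and its off-diagonal absolute row and column sums are $\lessapprox\epsilon$. So there are vectors $c_x\in\mathbb C^s$ with $|c_x|\lessapprox\epsilon$ such that $g=\sum_x c_x\Lambda_x$ agrees with $v$ on $\pm Y$. Using (8) and $\sum_x(1+d(t,x))^{-1}\lessapprox1$, we find
$$\|g\|^2\lessapprox\epsilon^2\sum_{x\in\pm Y}\int_0^{2\pi N}\frac{1+|E[t]|^2}{1+d(t,x)}\,dt\lessapprox\epsilon^2|Y|.$$
The tuple $v-g$ lies in the space $V$ of the enlarged polynomial. Since $E\perp g$, its squared distance from $u$ is $f(B)+\|g\|^2$. ∎

Apply this to $B^*$ and all cells. It shows that the teacher is close to the function space with filter sizes $(k_1-2SJ,\,k_2+2\nu J,\,k_3,\dots,k_L)$. That space lies in the singular locus by [KMST24, Theorem 2.9]. The next definition labels branches through it.

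**Definition 6.2.** A cell is *locked* by $B$ if $B$ has a root in each of its closed side discs. A locked cell is *on* if $B$ has a root in its closed central disc. It is *off* if $B$ has no root in its open central disc.

A *pattern* $\sigma$ prescribes "on" for all cells of $J/2$ orbits and "off" for the remaining cells. We write $M_\sigma(B)$ for the number of cells that are not in their prescribed state.

Being on and being off are closed conditions, so $M_\sigma$ is lower semicontinuous.

**Lemma 6.3.** *For every pattern $\sigma$, there are filters $P_2,\dots,P_L$ of the given sizes with $M_\sigma(B)=0$ and $f(B)\lessapprox\epsilon^2J$.*

*Proof.* Apply Lemma 6.1 to $B^*$, whose residual is zero, and to the cells prescribed to be on. Assign the new factor, of degree $\nu J$, to $P_2^*$. Only $O(J)=o(N)$ roots of $P_2^*$ lie in side discs or their reflections. We can therefore delete from $P_2^*$ a real factor of the even degree $\nu J$ that involves none of them. This restores the filter size and, by (4), does not increase $f$. ∎

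For small $J$, this already separates the patterns.

*Proof of Theorem 2.5.* Take $\beta=1/(2S+2)$ and $J=2\lceil2n^\gamma\rceil$. Then $\epsilon^2J\le N^{-c}$. Normalize the loss so that $\|\cdot\|^2\le Q_X\le K\|\cdot\|^2$. The set $\{\mathcal L<\kappa^3\}$ contains a point from Lemma 6.3 for every pattern.

On this set, (2) and (9) show that $A_0B$, and hence $B$, does not vanish on the boundary of any central disc. The number of roots of $B$ in each central disc is thus locally constant. So the set has at least $\binom J{J/2}$ components, and Lemma 3.1 applies. ∎

For larger $J$, we minimize the penalized loss
$$F_\sigma=f(B)+\epsilon\,M_\sigma(B)$$
over $(P_2,\dots,P_L)\in\prod_{l\ge2}\mathbb P^{k_l-1}_{\mathbb R}$. A minimizer exists by compactness and lower semicontinuity. Its key property is that deleting roots gains little, because they can be reinserted cheaply elsewhere.

**Proposition 6.4.** *At a minimizer of $F_\sigma$, we have $f(B)\lessapprox\epsilon^2J$ and $M_\sigma(B)=o(J)$. If $\tilde B$ is obtained by deleting a total of $p$ conjugate pairs of non-real roots from $P_2,\dots,P_L$, then*
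$$\|E_B-E_{\tilde B}\|^2\le C\epsilon p.$$

*Proof.* The first claim follows from Lemma 6.3. Together with (4), it implies the second claim when $p\ge J/10$.

Let $p<J/10$. There are at least $J/2-o(J)$ orbits in which all cells are off for $B$, and $\tilde B$ has no roots in their open central discs. By (3) and $f(\tilde B)\le f(B)$, we can choose $p$ of these orbits on which $m_x(E_{\tilde B})\lessapprox\epsilon$.

Replace each pair deleted from $P_l$ by the pair $e^{\pm\mathrm i\nu_lx/N}$, where $x$ is the base point of a chosen orbit, using each orbit once. This restores the filter sizes. It adds to $\tilde B$ simple roots at $\pm Y$, for a set $Y$ of at most $\nu p$ cells in the chosen orbits.

By Lemma 6.1, the new value of $f$ is at most $f(\tilde B)+\epsilon p$. Only $O(p)$ cells have changed state. Minimality gives $f(B)\le f(\tilde B)+C\epsilon p$, and we conclude by (4). ∎

## 7 The residual

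Throughout this section, $B$ comes from a minimizer of $F_\sigma$, and $x$ is a cell. We write $v=v_B$ and $E=E_B$. Our goal is to show that near $x$ the residual is close to the finite-dimensional space $\mathcal E$. We begin with a lower bound for entire functions.

**Lemma 7.1.** *Let $1\le\Delta\le r\le N$, and let $G$ be entire with $|G|\le\omega$. Suppose that $|G(\xi_\pm)|\ge\omega(\xi_\pm)e^{-\Delta}$ at two points with $\operatorname{Im}\xi_\pm=\pm r$ and $|\operatorname{Re}\xi_\pm|\le\ell^3r$. Then $G$ has at most $C\ell^3r$ zeros in $|\xi|\le3r$. Moreover, for some $\rho\in[2r,3r]$,*
$$|G(\xi)|\ge\omega(\xi)\,e^{-\ell^8\Delta}\qquad\text{on }|\xi|=\rho.$$

*Proof.* The zero count follows from Jensen's formula on the disc of radius $4\ell^3r$ about $\xi_+$.

Let $\Gamma_\rho$ be the upper half of the circle $|\xi|=\rho$. Consider the Green function of the half-plane $\operatorname{Im}\xi>-1$ with pole $\zeta$. With $\eta=1+\operatorname{Im}\zeta$, it is
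$$g(\xi)=\frac12\log\Big(1+\frac{4\eta(1+\operatorname{Im}\xi)}{|\xi-\zeta|^2}\Big)\le\log\Big(1+\frac{2\eta}{|\xi-\zeta|}\Big).$$
We claim that
$$\frac1r\int_{2r}^{3r}\max_{\Gamma_\rho}g\;d\rho\le C\ell^7g(\xi_+). \tag{10}$$
If $|\zeta|\ge10\ell^3r$, the formula gives $g\le Cg(\xi_+)$ on every $\Gamma_\rho$. Otherwise it gives $g(\xi_+)\ge c\eta/(\ell^6r)$. On $\Gamma_\rho$ we have $|\xi-\zeta|\ge\max(|\rho-|\zeta||,\,1-\eta)$, so the integral in (10) is at most $C\eta\ell$. This proves the claim.

By canonical factorization, the non-negative function $1-\log|G|$ on this half-plane is a positive superposition of Green functions, Poisson kernels, and $1+\operatorname{Im}\xi$. The last two kinds are locally uniform limits of positive multiples of Green functions. So (10) also holds for $1-\log|G|$.

By Markov's inequality, the asserted bound holds on $\Gamma_\rho$ for all $\rho\in[2r,3r]$ outside a set of measure $o(r)$. Applying the same argument to $e^{\mathrm i\xi}G(-\xi)$ treats the lower half of the circle. ∎

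**Proposition 7.2.** *For $0\le j\le j_*$ and every $\tau_j$-cutoff $T$,*
$$\int_{I_j(x)}|TE[t]|^2dt\lessapprox\epsilon\,r_j .$$

*Proof.* For $j=0$, this follows from $\|E\|^2\lessapprox\epsilon^2J$. Assume it for some $j<j_*$, and write $r=r_{j+1}$, $\tau=\tau_j$ and $I=I_{j+1}(x)$. Recall that $\tau r\ge N^{1/q}$, so $e^{\tau r}$ dominates every power of $N$.

*Step 1: a lower bound for $v_0$.* Since $q>(L+1)/\beta$, the quantity $\tau^Lr$ exceeds $\epsilon r_j$ by a positive power of $N$. Lemma 5.3 and the induction hypothesis then give a point $t\in I$ with $|Tv_0[t]|\ge1/N$, where $T$ is the low $\tau$-cutoff.

Shift the path of integration in (5) to $\operatorname{Im}\xi=r$. By (6),
$$\frac1N\le Ce^{4\tau r}\int_{|t'-t|\le\pi N}e^{-\tau|t-t'|/\ell^2}\,|v_0[t'+\mathrm ir]|\,dt'.$$
We have $|v_0|\le N\omega$, by (2) and $\|v\|\le\|u\|\le N$. So the range $|t-t'|>\ell^3r/2$ contributes $o(1/N)$. Hence there is a point $\xi_+$ with $\operatorname{Im}\xi_+=r$ and $|\operatorname{Re}\xi_+-x|\le\ell^3r$ at which $|v_0|\ge Ne^{-5\tau r}$. Using the high cutoff and shifting to $\operatorname{Im}\xi=-r$ gives, in the same way, a point $\xi_-$ at which $|v_0|\ge Ne^{r-5\tau r}$.

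Apply Lemma 7.1 to $G=v_0[x+\cdot\,]/N$. We obtain a disc $D$ about $x$, of radius between $2r$ and $3r$, that contains $\lessapprox r$ roots of $v_0$ and satisfies
$$|v_0|\ge\omega\,e^{-5\ell^8\tau r}\quad\text{on }\partial D. \tag{11}$$

*Step 2: deleting roots.* Since $r=o(N)$, none of the numbers $e^{\mathrm i\nu_l\xi/N}$ with $\xi\in D$ is real. As $B$ divides $v_0$, deleting $\lessapprox r$ conjugate pairs from the filters gives a divisor $\tilde B$ of $B$ without roots in $D$. By Proposition 6.4 and $E_{\tilde B}\perp V(\tilde B)$,
$$|\langle E,g\rangle|\lessapprox\sqrt{\epsilon r}\,\|g\|\qquad\text{for all }g\in V(\tilde B). \tag{12}$$

*Step 3: a test function.* Now let $T$ be any $\tau_{j+1}$-cutoff. Let $\varphi\in L^2(I)$ have norm one, and put $h=T\varphi$, so that $\|h\|\le1$. By (7), on $\partial D$ and on the part of the real period outside $D$,
$$|h|\le CN\omega\,e^{-\ell^{10}\tau r}.$$
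Together with (11), this gives $|h/v_0|\le e^{-\tau r}$ on $\partial D$.

Regard $D$ as a domain in the $z$-plane. Let $R$ be the sum of the principal parts of $h/v_0$ at its poles in $D$, and let $\tilde h=v_0R$. The function $(v_0/\tilde B)R$ is a polynomial of smaller degree than $v_0/\tilde B$. So $\tilde h$, placed in any component, belongs to $V(\tilde B)$.

By Cauchy's formula, the function
$$H(z)=\frac1{2\pi\mathrm i}\oint_{\partial D}\frac{h(\zeta)}{v_0(\zeta)}\frac{d\zeta}{\zeta-z}$$
equals $h/v_0-R$ inside $D$ and $-R$ outside. Thus $h-\tilde h$ equals $v_0H$ inside and $h+v_0H$ outside. It is therefore smaller than every power of $1/N$ at all points of the unit circle whose distance from $\partial D$ is at least $N^{-3}$. The remaining points have measure $O(N^{-2})$ in the variable $t$. By (2), they carry only a fraction $O(N^{-2})$ of $\|h-\tilde h\|^2$. Hence $\|h-\tilde h\|\le N^{-2}$.

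Now (12) yields, for every component $a$,
$$|\langle TE_a,\varphi\rangle|=|\langle E_a,h\rangle|\lessapprox\sqrt{\epsilon r}.$$
Taking the supremum over $\varphi$ completes the induction. ∎

**Corollary 7.3.** *On $|\xi|\le1$, each function $E_a[x+\xi]$ is within $O(N^{-c})$ of an element of $\mathcal E$.*

*Proof.* Let $\tau=\tau_{j_*}$ and $I=I_{j_*}(x)$. Let $T$ and $T'$ be the middle cutoffs for $\tau$ and $\tau/2$. Since $r_{j_*}=N^{(L+1)/q}$, Proposition 7.2 gives $\int_I|TE|^2\le N^{-c}$.

We have $TE=T'(TE)$. Split the input of $T'$ into its parts on and off $I$. Applying (2) to the image of the first part and (7) to the second, we get $|TE[x+\xi]|=O(N^{-c})$ for $|\xi|\le1$.

The remainder $(E_a-TE_a)[x+\xi]$ has the form $G_1(\xi)+e^{\mathrm i\xi}G_2(\xi)$. Here $G_1,G_2$ are combinations of exponentials $e^{\mathrm i\alpha\xi}$ with $|\alpha|\le2\tau$, and the absolute values of their coefficients sum to at most $\|E\|\le\sqrt N$. Replacing them by their Taylor polynomials of degree $q-1$ causes an error of at most $C\tau^q\sqrt N\lessapprox N^{-1/2}$. ∎

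## 8 Counting local minima

We can now show that the penalty has no local effect at a minimizer.

**Proposition 8.1.** *At a minimizer of $F_\sigma$, the polynomial $B$ has no root on the boundary of any disc of a locked cell.*

*Proof.* At each root of $B$ we have $E=u$. Let $x$ be locked and let $a\in\{0,1\}$. For every $\zeta\in Z_a$, there is a root of $B$ within $\kappa$ of $x+\zeta$. By (9), $|E_a|=o(\kappa)$ at these $2q$ roots.

Evaluation on $Z_a$ is injective on $\mathcal E$. Its inverse stays uniformly bounded when the points move by at most $\kappa$. Corollary 7.3 therefore gives $|E_a[x+\xi]|=o(\kappa)$ for all $|\xi|\le1$.

On the boundary of each disc of the cell, however, (9) gives $\max(|u_0|,|u_1|)\ge\kappa/2$. So $E\neq u$ there, and $B$ does not vanish. ∎

*Proof of Theorem 2.4.* Take $\beta=\delta/(3S)$ and $J=2\lceil2n^{1-\delta}\rceil$. Normalize the loss so that $Q_X=\|\cdot\|^2$. For a pattern $\sigma$, let $\mathcal K_\sigma\subset\Theta$ be the set of minimizers of $F_\sigma$, each completed by its optimal first layer. This set is non-empty and compact.

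Let $\theta\in\mathcal K_\sigma$. By Proposition 8.1 and the continuity of roots, each cell in its prescribed state remains so near $\theta$. Hence $M_\sigma$ does not increase near $\theta$. Since $\theta$ minimizes $F_\sigma$, the function $f$ does not decrease there. As $\mathcal L\ge f$ with equality at $\theta$, the point $\theta$ is a local minimizer of $\mathcal L$.

Let $\mathcal C$ be the component of the critical set through $\theta$. On $\mathcal C$ the first layer is optimal, so $f=\mathcal L$ is constant. The previous paragraph then shows that the closed set $\mathcal K_\sigma\cap\mathcal C$ is also open in $\mathcal C$. Thus $\mathcal C\subseteq\mathcal K_\sigma$, and $\mathcal C$ is a local minimum in the sense of Definition 2.1. By Proposition 6.4 and Lemma 5.3, its relative loss is at most $\ell^C\epsilon^2J/N\le n^{-\delta}$.

By Proposition 8.1, no cell is both on and off at $\theta$. If $\mathcal C$ is also contained in $\mathcal K_{\sigma'}$, then $M_\sigma$ and $M_{\sigma'}$ are both $o(J)$ at $\theta$. So $\sigma$ and $\sigma'$ differ on $o(J)$ orbits, and each local minimum arises from at most $2^{o(J)}$ patterns. We obtain at least
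$$2^{-o(J)}\binom J{J/2}\ge\exp(n^{1-\delta})+1$$
local minima. By Lemma 3.1, at most one of them is global.

For the upper bound, the rescaling symmetry shows that the critical set is given, before identifying signs, by $\nabla\mathcal L=0$ and $|w_l|^2=1$ for $l\ge2$. These equations have degree at most $2L$ in at most $Ln$ variables. A real variety in $\mathbb R^m$ defined by equations of degree at most $D$ has at most $D(2D-1)^{m-1}$ connected components [Mil64]. This gives the bound $(4L)^{Ln}$. ∎
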